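\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title[Posterior contraction by least squares]{A least-squares proof of posterior contraction rates for state and drift estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reich and Rozdeba found the rate at which the Kalman--Bucy posterior contracts around the drift function of a noisily observed stochastic heat equation. We give a short proof of their theorem. It uses only that the posterior mean is linear in the data and minimises the mean square error. The Cauchy--Schwarz inequality bounds the posterior variance from below, the time average of the data bounds it from above, and orthogonality then determines the bias. All Fourier modes are treated at once, with non-asymptotic bounds and without any analysis of the Riccati equation.
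\end{abstract}

\maketitle

\section{Introduction}

This note concerns the recovery of an unknown drift function $f^\ast$ in the stochastic heat equation
\begin{equation}\label{eq:heat}
\dd u_t=\partial_x^2u_t\,\dd t+f^\ast\dd t+\gamma^{1/2}\dd w_t
\end{equation}
on $(0,\pi)$, with homogeneous Dirichlet conditions and $u_0=0$. The state is hidden, and the data are
\begin{equation}\label{eq:data}
\dd y_t=u_t\,\dd t+\rho^{1/2}\dd v_t,\qquad y_0=0.
\end{equation}
Here $w$ and $v$ are independent cylindrical Wiener processes and $\gamma,\rho>0$ are known.

For a Gaussian prior of regularity $\alpha$ and a drift of regularity $\beta$, \citet[Theorem 4.5]{RR20} obtained the posterior contraction rate $t^{-\min\{\alpha,\beta\}/(2\alpha+5)}$. This matches the rate of \citet{KVZ11} for the corresponding stationary inverse problem. Their derivation starts from differential equations for the bias and for the Bayesian and frequentist covariance matrices. It compares the two matrices with a Lyapunov function. It then reduces the equations by a slow manifold approximation for high Fourier modes and by a quasi-equilibrium approximation for low ones. We know of no other proof. Related problems are studied by \citet{Yan20}, on Bayesian inference for linear evolution equations, by \citet{TR24}, on Kalman--Bucy methods for static inverse problems, and by \citet{PR25}, on estimating coefficients of the differential operator from data of the form \eqref{eq:data}.

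We replace the study of these differential equations by one least-squares problem at a fixed time. Its minimum is the posterior variance $\sigma_t(k)$ of the $k$th Fourier coefficient of the drift, and two elementary estimates of that minimum give
\[
\frac{t-2}{\rho k^4+\gamma}\le\frac1{\sigma_t(k)}-\frac1{\sigma_0(k)}\le\frac{t}{\rho k^4}.
\]
The bias and the frequentist variance are explicit functions of $\sigma_t(k)$, so it only remains to sum over $k$. There is no approximation error to control.

The ingredients are classical. The minimum-variance description of the filter, and the device of bounding its error by that of a suboptimal estimator, belong to linear filtering theory; see \citet{KB61} and \citet[Chapter 7]{Jaz70}. The efficiency of the time average for estimating a mean in stationary noise goes back to \citet{Gre50}. Variances of linear functionals of the data are computed in much greater generality in \citet[Lemma 3.2]{PR25}. The identities in Lemma \ref{lem:bias} are familiar from conjugate normal models, and the way we split and sum the error follows \citet{KVZ11}. Our contribution is to observe that these facts suffice for the time-dependent problem.

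Section \ref{sec:formulation} sets up the problem in Fourier space. Section \ref{sec:proof} contains the whole proof, first for one mode and then for the sum. Its Theorem \ref{thm:main} also specifies the sense in which the rate is two-sided, which needs care when $\beta<\alpha$. Section \ref{sec:stationary} compares the result with the stationary problem, and Section \ref{sec:conclusions} concludes.

\section{Mathematical problem formulation}\label{sec:formulation}

In the basis $\sin(kx)$, $k\ge1$, equations \eqref{eq:heat} and \eqref{eq:data} with drift coefficients $F(k)$ read
\begin{equation}\label{eq:modes}
\begin{aligned}
\dd U_t(k)&=-k^2U_t(k)\,\dd t+F(k)\,\dd t+\gamma^{1/2}\dd W_t(k), & U_0(k)&=0,\\
\dd Y_t(k)&=U_t(k)\,\dd t+\rho^{1/2}\dd V_t(k), & Y_0(k)&=0,
\end{aligned}
\end{equation}
where all $W(k)$ and $V(k)$ are independent standard Brownian motions. We consider this system under two laws.

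\begin{assumption}\label{ass}
Under the Bayesian law $\Prob$, the $F(k)$ are centred Gaussian variables, independent of each other and of the noise, with variances $\sigma_0(k)=k^{-2\alpha-1}$ for some $\alpha>0$. Under the frequentist law $\Prob^\ast$, they equal the coefficients $F^\ast(k)$ of the true drift.
\end{assumption}

The corresponding expectations are $\E$ and $\E^\ast$. The true drift has Sobolev regularity $\beta>0$ if
\begin{equation}\label{eq:sobolev}
\|F^\ast\|_\beta^2:=\sum_{k\ge1}k^{2\beta}F^\ast(k)^2<\infty .
\end{equation}

The modes are independent under $\Prob$, so the posterior is a product over $k$. Each factor is given by the Kalman--Bucy filter \citep{KB61,Jaz70}. That is, omitting $k$, the conditional law of $(U_t,F)$ given $(Y_s)_{s\le t}$ is Gaussian with a deterministic covariance matrix, and its mean solves
\begin{equation}\label{eq:filter}
\begin{aligned}
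\dd\overline U_t&=(-k^2\overline U_t+\overline F_t)\,\dd t+K^u_t(\dd Y_t-\overline U_t\,\dd t), & \overline U_0&=0,\\
\dd\overline F_t&=K^f_t(\dd Y_t-\overline U_t\,\dd t), & \overline F_0&=0,
\end{aligned}
\end{equation}
with deterministic continuous gains $K^u$ and $K^f$. The same equations, driven by the true data, define the estimator under $\Prob^\ast$. This is the posterior that \citet{RR20} represent by mean-field equations. We never need the values of the gains. Since \eqref{eq:filter} is linear, variation of constants gives
\begin{equation}\label{eq:linear}
\overline F_t=\int_0^th_t(s)\,\dd Y_s
\end{equation}
for a deterministic continuous kernel $h_t$, which is the same under $\Prob$ and $\Prob^\ast$.

Let $\sigma_t(k)$ be the posterior variance of $F(k)$, and let $m_t(k)$ and $p_t(k)$ be the mean and variance of $\overline F_t(k)$ under $\Prob^\ast$. The quantity to be estimated is
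\begin{equation}\label{eq:phi}
\phi_t^2:=\sum_{k\ge1}\phi_t(k)^2,\qquad
\phi_t(k)^2:=\sigma_t(k)+p_t(k)+\bigl(m_t(k)-F^\ast(k)\bigr)^2 .
\end{equation}
If $\Pi_t$ denotes the posterior of the drift, then $\phi_t^2=\E^\ast\int\|F-F^\ast\|_{\ell^2}^2\,\Pi_t(\dd F)$. Markov's inequality therefore gives
\[
\E^\ast\bigl[\Pi_t\bigl(\|F-F^\ast\|_{\ell^2}\ge M_t\phi_t\bigr)\bigr]\le M_t^{-2}\to0
\]
whenever $M_t\to\infty$, so $\phi_t$ is a posterior contraction rate.

We write $\lesssim$ for an inequality up to a positive constant independent of $t$ and $k$, and $\asymp$ when such an inequality holds in both directions.

\section{Time-dependent state and drift estimation}\label{sec:proof}

\subsection{The single-mode least-squares problem}

Fix $k\ge1$ and $t>0$, and omit $k$ from the notation. The state equation has the solution $U_s=g(s)F+Z_s$, where
\[
g(s)=\frac{1-e^{-k^2s}}{k^2}\in[0,k^{-2}],\qquad
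Z_s=\gamma^{1/2}\int_0^se^{-k^2(s-\tau)}\,\dd W_\tau .
\]
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,t)$. For every $h\in C[0,t]$ we have
\begin{equation}\label{eq:split}
\int_0^th\,\dd Y=\langle h,g\rangle F+\xi(h),\qquad
\xi(h):=\int_0^th(s)Z_s\,\dd s+\rho^{1/2}\int_0^th\,\dd V .
\end{equation}
The noise $\xi(h)$ is centred, is independent of $F$, and has the same law under $\Prob$ and $\Prob^\ast$. Hence
\begin{equation}\label{eq:risk}
R(h):=\E\Bigl[\Bigl(F-\int_0^th\,\dd Y\Bigr)^2\Bigr]=(1-\langle h,g\rangle)^2\sigma_0+\E[\xi(h)^2].
\end{equation}
The posterior variance is deterministic, so it equals $\E[(F-\overline F_t)^2]$. As the conditional mean minimises the mean square error, \eqref{eq:linear} yields
\begin{equation}\label{eq:min}
\sigma_t=R(h_t)=\min_hR(h).
\end{equation}

\begin{lemma}\label{lem:bias}
With $r_t:=\sigma_t/\sigma_0$, we have
\[
m_t-F^\ast=-r_tF^\ast,\qquad p_t=(1-r_t)\sigma_t\le\sigma_t .
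\]
\end{lemma}

\begin{proof}
Put $a=\langle h_t,g\rangle$. Then $\overline F_t=aF+\xi(h_t)$, so $m_t=aF^\ast$ and $p_t=\E[\xi(h_t)^2]$. The orthogonality relation $\E[(F-\overline F_t)\overline F_t]=0$ says that $p_t=a(1-a)\sigma_0$. Inserting this in \eqref{eq:risk} gives $\sigma_t=(1-a)\sigma_0$. Thus $a=1-r_t$ and $p_t=a\sigma_t$.
\end{proof}

\begin{lemma}\label{lem:variance}
For all $k\ge1$ and $t\ge2$,
\begin{equation}\label{eq:precision}
\frac{t-2}{\rho k^4+\gamma}\le\frac1{\sigma_t}-\frac1{\sigma_0}\le\frac{t}{\rho k^4}.
\end{equation}
\end{lemma}

\begin{proof}
Both bounds come from \eqref{eq:min} and the identity
\begin{equation}\label{eq:quadratic}
\min_{a\in\mathbb R}\Bigl\{(1-a)^2\sigma_0+\frac{a^2}{J}\Bigr\}=\Bigl(\frac1{\sigma_0}+J\Bigr)^{-1},\qquad J>0.
\end{equation}

First take any $h$ and put $a=\langle h,g\rangle$. By Cauchy--Schwarz, $a^2\le tk^{-4}\|h\|^2$. The two terms of $\xi(h)$ are independent, so $\E[\xi(h)^2]\ge\rho\|h\|^2$. Therefore
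\[
R(h)\ge(1-a)^2\sigma_0+a^2\,\frac{\rho k^4}{t},
\]
and \eqref{eq:quadratic} gives the right inequality in \eqref{eq:precision}.

Next consider constant kernels. We have $\langle1,g\rangle=k^{-2}(t-g(t))\ge k^{-2}(t-1)$. Exchanging the order of integration gives
\[
\xi(1)=\gamma^{1/2}\int_0^tg(t-\tau)\,\dd W_\tau+\rho^{1/2}V_t,
\qquad\text{so}\qquad \E[\xi(1)^2]\le(\gamma k^{-4}+\rho)\,t .
\]
For any $a\in\mathbb R$, the kernel $h\equiv a/\langle1,g\rangle$ thus satisfies
\[
R(h)\le(1-a)^2\sigma_0+a^2\,\frac{(\rho k^4+\gamma)\,t}{(t-1)^2}.
\]
Since $(t-1)^2/t\ge t-2$, minimising over $a$ gives the left inequality.
\end{proof}

\subsection{Rates for the stochastic heat equation}

Let $t\ge3$, and set $q=2\alpha+5$ and $N=t^{1/q}\ge1$. Multiplying \eqref{eq:precision} by $\sigma_0(k)$ shows that $1/r_t(k)-1\asymp tk^{-q}$, and hence
\[
r_t(k)\asymp\min\{1,k/N\}^q .
\]
Splitting the sum at $N$, we find
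\[
\sum_{k\ge1}\sigma_t(k)\asymp N^{-q}\sum_{k\le N}k^4+\sum_{k>N}k^{-2\alpha-1}\asymp N^{-2\alpha}.
\]
By Lemma \ref{lem:bias}, every drift therefore satisfies
\begin{equation}\label{eq:master}
\phi_t^2\asymp N^{-2\alpha}+B_N,\qquad
B_N:=\sum_{k\ge1}\min\{1,k/N\}^{2q}\,F^\ast(k)^2,
\end{equation}
with constants that depend only on $\alpha$, $\gamma$ and $\rho$. The theorem of Reich and Rozdeba can be read off from this formula.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\beta>0$, and consider times $t\ge3$.
\begin{itemize}
\item[(a)] For every $L>0$,
\[
\sup_{\|F^\ast\|_\beta\le L}\phi_t^2\asymp t^{-2\min\{\alpha,\beta\}/(2\alpha+5)} .
\]
In particular, the posterior contracts at rate $t^{-\min\{\alpha,\beta\}/(2\alpha+5)}$ around every drift of Sobolev regularity $\beta$.
\item[(b)] A fixed drift satisfies
\[
\phi_t^2\asymp t^{-2\min\{\alpha,\beta\}/(2\alpha+5)}
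\]
if $\|F^\ast\|_\beta<\infty$ and $\alpha\le\beta$. The same holds for all $\alpha$ and $\beta$ if $|F^\ast(k)|\asymp k^{-\beta-1/2}$ for large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $b=\min\{\alpha,\beta\}$. The claimed order is $N^{-2b}\asymp N^{-2\alpha}+N^{-2\beta}$. By \eqref{eq:master}, the upper bounds follow from $B_N\lesssim N^{-2b}$. The lower bounds are automatic if $\alpha\le\beta$, and otherwise follow from $B_N\gtrsim N^{-2\beta}$.

Since $b<q$, we have $\min\{1,k/N\}^{2q}\le(k/N)^{2b}$, and so $B_N\le N^{-2b}\|F^\ast\|_\beta^2$. With $n=\lceil N\rceil$, the drift whose only non-zero coefficient is $F^\ast(n)=Ln^{-\beta}$ has $\|F^\ast\|_\beta=L$ and $B_N\ge L^2(2N)^{-2\beta}$. This proves (a) and the first claim of (b). For the second claim,
\[
N^{-2\beta}\lesssim\sum_{k>N}F^\ast(k)^2\le B_N
\lesssim N^{-2q}\sum_{k\le N}k^{2q-2b-1}+\sum_{k>N}k^{-2b-1}\lesssim N^{-2b}.
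\qedhere
\]
\end{proof}

\begin{remark}
Two points in the statement of \citet{RR20} need to be read with care.

First, their Sobolev condition (19) is printed with the weight $k^{-2\beta}$. This is a misprint for \eqref{eq:sobolev}. The printed condition admits $F^\ast(k)=k^{-1/2}$, for which $\phi_t=\infty$ by \eqref{eq:master}.

Second, their two-sided rate is derived from their equation (94), which corresponds to $|F^\ast(k)|\asymp k^{-\beta-1/2}$. That case is covered by (b). The only lower bound that Theorem \ref{thm:main} does not assert is for a fixed drift with $\|F^\ast\|_\beta<\infty$ and $\beta<\alpha$, and there it is false. Indeed, the $k$th term of $N^{2\beta}B_N$ is at most $k^{2\beta}F^\ast(k)^2$ and tends to zero as $N\to\infty$. Dominated convergence gives $\phi_t^2=o(t^{-2\beta/(2\alpha+5)})$. The exact order for such a drift is given by \eqref{eq:master}.
\end{remark}

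\section{Comparison with the stationary drift estimation problem}\label{sec:stationary}

In the stationary problem the data are $\dd Y_t(k)=k^{-2}F(k)\,\dd t+\rho^{1/2}\dd V_t(k)$. We mark its quantities with a tilde. \citet[Section 5]{RR20} observed numerically that the two problems give nearly the same errors. The lemmas above quantify this, and show that the rates agree including their constants.

\begin{corollary}
For all $k\ge1$ and $t>2$,
\begin{equation}\label{eq:compare}
1\le\frac{\phi_t(k)}{\widetilde\phi_t(k)}\le c_t(k):=\frac{t}{t-2}\Bigl(1+\frac{\gamma}{\rho k^4}\Bigr).
\end{equation}
Moreover, $\phi_t/\widetilde\phi_t\to1$ as $t\to\infty$ for every $F^\ast\in\ell^2$.
\end{corollary}

\begin{proof}
The stationary problem has the form \eqref{eq:split} with $g\equiv k^{-2}$ and $Z=0$. Lemma \ref{lem:bias} holds unchanged, and constant kernels now attain the lower bound on $R$ in the proof of Lemma \ref{lem:variance}. Thus $1/\widetilde\sigma_t=1/\sigma_0+t/(\rho k^4)$, and \eqref{eq:precision} gives $\widetilde r_t\le r_t\le c_t(k)\widetilde r_t$.

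By Lemma \ref{lem:bias}, $\phi_t(k)^2=\psi(r_t)$ and $\widetilde\phi_t(k)^2=\psi(\widetilde r_t)$, where
\[
\psi(r)=\sigma_0(k)\,r(2-r)+r^2F^\ast(k)^2 .
\]
On $(0,1]$ the function $\psi(r)$ increases and $\psi(r)/r^2$ decreases. This proves \eqref{eq:compare}.

For fixed $n$, the modes $k<n$ contribute $O(1/t)$ to $\phi_t^2$, which is $o(\phi_t^2)$ by \eqref{eq:master}. Hence $\widetilde\phi_t^2\le\phi_t^2\le o(\phi_t^2)+c_t(n)^2\widetilde\phi_t^2$. Let $t\to\infty$ and then $n\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The contraction rate follows from the least-squares property \eqref{eq:min}. Measurement noise alone limits the precision gained in mode $k$ to $t/(\rho k^4)$, and the time average of the data already gains at least $(t-2)/(\rho k^4+\gamma)$. These quantities are comparable uniformly in $k$, which is why the hidden state does not affect the rate. The argument relies on the linear Gaussian structure and does not address nonlinear equations.

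\end{document}
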